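# A product law for expert size in mixture-of-experts transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge task combines $T$ sentence templates with a dictionary of $N$ facts. Nandakumar et al. (2026) construct one-layer mixture-of-experts (MoE) transformers in which the size of a task's expert is additive in these two ingredients. Their proof uses separate vocabularies for templates and dictionaries. We ask *whether additivity survives when subjects are spelled with the same tokens as the templates*, as their data model allows, and show that it does not.

Consider a random task with sentences of length about $n$, where $n\le T\le n^{3/2}$ and $n\le N\le n^{O(1)}$. We prove that the smallest expert has $TN/n$ neurons, up to polylogarithmic factors. This many neurons would suffice even if all $TN$ sentences had unrelated answers. The lower bound allows any fixed number of softmax heads, any dimension and arbitrary real weights, and it holds already at 51% accuracy. As a consequence, some tasks of complexity $c$ need $c^{6/5-o(1)}$ neurons, polynomially more than the number of bits that describe them. Two layers solve the same tasks with $3T+N+2$ neurons.

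## 1 Introduction

An MoE layer sends each token to a small part of the network (Shazeer et al., 2017). If every task has its own expert, the feedforward cost of answering a query is governed by the size of that expert. It is therefore natural to ask which features of a task determine this size.

Nandakumar et al. (2026) study the question for tasks in which $N$ facts are inserted into $T$ templates of length at most $L$. Such a task has $TN$ sentences, yet their main theorem gives it an expert with only $LT+N$ neurons. One attention head reads the template and another reads the subject, so each fact is stored once however many ways it can be phrased.

That construction recognizes a subject by its tokens. Its proof treats dictionary tokens and template tokens as disjoint, although the theorem is stated for subjects that are arbitrary strings. Subword tokenizers provide no such separation: a name consists of several pieces, and the same pieces occur in the surrounding text. This leaves the question of **whether a one-layer transformer can reuse a stored fact across templates when it must also locate the subject**. Counting datasets cannot give a negative answer, because the description length of a task is itself additive.

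**Our contributions.** We determine the optimal expert size, up to polylogarithmic factors, for random tasks with a shared vocabulary and at most $n^{3/2}$ templates of length about $n$.

- We prove that the optimal size is $N(1+T/n)$. Thus an expert must pay for the dictionary again for roughly every $n$ templates. The lower bound also applies to the total size of several experts that share the task.
- We show that this size suffices when each template has its own unrelated dictionary. Sharing one dictionary saves at most a polylogarithmic factor.
- We obtain counterexamples to the additive bound as stated, with a polynomial gap that no choice of dimension or precision can close. A second layer restores additivity on these tasks.

Section 2 discusses earlier work and Section 3 defines the data and the models. Section 4 states the results. Section 5 derives them from four lemmas, which are proved in the Appendix.

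## 2 Related work

### 2.1 Theoretical models for mixture-of-experts transformers

Chen et al. (2022) and Dikkala et al. (2023) analyze routing on clustered continuous data. Jelassi et al. (2024) show that MoE transformers can memorize with fewer active parameters than dense ones. Our data model, architecture and measure of task complexity come from Nandakumar et al. (2026), who give constructions but no lower bounds.

### 2.2 Storing facts in transformers

Nichani et al. (2025), Dugan et al. (2025) and Garcia et al. (2026) store facts with a number of parameters close to the information-theoretic minimum. Ravfogel et al. (2026) move the facts into learned subject embeddings and use a small feedforward network. In these works each subject has its own token or embedding. The storage lower bounds we know in this literature count datasets, so they never exceed the description length of the data. Our bound does exceed it.

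### 2.3 Lower bounds for shallow models

Communication arguments bound one-layer transformers in terms of dimension and precision (Sanford et al., 2023). Kozachinskiy et al. (2026) write an attention head on binary inputs as a ratio of affine functions, and deduce that a fixed one-layer transformer cannot compute parity. Hsu (2026) clears the denominators to get a dimension-free bound. For ReLU networks that bound requires a margin and is at most linear in the input length. We use the same representation of attention.

The closest work in technique is that of Kane and Williams (2016) on depth-two threshold circuits. They show that a random restriction fixes most gates while leaving a function that is hard by counting. Kabanets et al. (2017) extend the method to polynomial threshold gates, and we use their restriction lemma. Mukherjee and Basu (2017) and Li et al. (2026) apply restrictions to ReLU and sigmoid networks. Placing a hard function in many blocks of the input goes back to Nechiporuk (1966).

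These arguments draw the restriction after the circuit is fixed. In our setting the only available restrictions are the $T$ templates, and the model is chosen with full knowledge of them. We show that this lets a neuron stay nonlinear on only about $n$ additional templates, and we give a construction that attains this limit.

## 3 Preliminaries

### 3.1 Data model for knowledge

A *template* is a string with a wildcard $\star_1$ and, later, a wildcard $\star_2$. A *knowledge task* $\underline k$ consists of a set of templates and a dictionary $\Delta\subseteq\Sigma^*\times\Sigma^*$ of subject–object pairs. Its sentences arise by substituting a pair from $\Delta$ for the wildcards of a template. Its *complexity* $c(\underline k)$ is the total length of the templates plus $|\Delta|$.

Throughout, $\Sigma=\{0,1,\#,?\}$, and the integers $n,\ell,N,T$ satisfy
$$N=2^\ell,\qquad 0<20\ell\le n\le N,\qquad 1\le T\le N^2. \tag{1}$$
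These conditions imply $\ell\ge 8$.

**Definition 3.1 (Random templates).** Choose $a$ uniformly from $\{0,\dots,n-\ell\}$, and call $S(\tau)=\{a+1,\dots,a+\ell\}$ the *slot*. Choose independent uniform bits $\tau_j$ for $j\in[n]\setminus S(\tau)$, and put
$$\tau=\#\ \tau_1\cdots\tau_a\ \star_1\ \tau_{a+\ell+1}\cdots\tau_n\ ?\ \star_2 .$$
This template has length $L=n-\ell+4$. For $s\in\{0,1\}^\ell$, the *query* $\tau[s]\in\{0,1\}^n$ has $s$ in the slot and the bits $\tau_j$ elsewhere.

**Definition 3.2 (Random tasks).** A random task has $T$ independent random templates, counted with multiplicity, and the dictionary $\{(s,f(s)):s\in\{0,1\}^\ell\}$. Here $f:\{0,1\}^\ell\to\{0,1\}$ is uniformly random. The complexity of the task is $LT+N$.

**Example.** Ignoring (1), take $n=6$, $\ell=2$ and the templates $\#\,1\star_1 011\,?\,\star_2$ and $\#\,0010\star_1 ?\,\star_2$. The fact $(10,1)$ produces the sentences $\#110011?1$ and $\#001010?1$. The subject can be found only by recognizing the template. The same difficulty arises with "Unlike New Delhi, $\star_1$ is in $\star_2$" and "$\star_1$, unlike New York, is in $\star_2$".

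### 3.2 Transformer models

Let $w_0\cdots w_i$ be the input, and let $e_j\in\mathbb R^d$ be the embedding of token $w_j$ at position $j$. An attention layer with $H$ heads computes
$$z=e_i+\sum_{h=1}^H\frac{\sum_{j\le i}\exp\langle Q_he_i,K_he_j\rangle\,V_he_j}{\sum_{j\le i}\exp\langle Q_he_i,K_he_j\rangle}, \tag{2}$$
where $V_h$ includes the output projection. The router selects the expert $e$ with the largest affine score in $z$, breaking ties by least index. The logits are $W_U(z+\mathrm{FF}_e(z))$, and a softmax turns them into probabilities.

Each expert $\mathrm{FF}_e$ is a network with biases and one hidden layer, with activation $\sigma(t)=\max(t,0)$. Its *size* is its number of hidden neurons. A dense layer is the case of one expert. Our constructions add a token embedding to a positional embedding, while our lower bound allows $e_j$ to be any function of $(w_j,j)$.

A model *solves a task with error $\epsilon$* if, on every nonempty proper prefix of a sentence, it gives probability greater than $1-\epsilon$ to the set of valid next tokens.

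The lower bound needs much less. The model's *answer* to $x\in\{0,1\}^n$ is $1$ if, on input $\#x?$, the logit of $1$ exceeds the logit of $0$. Otherwise the answer is $0$. Its *accuracy* is the fraction of pairs $(\tau,s)$ for which the answer to $\tau[s]$ is $f(s)$. If the $TN$ queries are distinct, solving the task with error at most $1/2$ implies accuracy $1$.

## 4 Theoretical results

### 4.1 Preliminaries: constructions with one and two layers

We begin with two upper bounds. The first makes no use of the fact that the templates share a dictionary. The second stores the dictionary only once.

**Theorem 4.1 (Constructions).** *With probability at least $1-1/N$, the queries of a random task are distinct and the following hold for every $\epsilon>0$.*

- *A one-layer transformer with two heads, dimension $4n$ and one expert of size at most*
$$2T+2+3N\lceil 5\ell T/n\rceil$$
*solves the task with error $\epsilon$. This remains true if each template $\tau$ is given its own arbitrary dictionary $f_\tau:\{0,1\}^\ell\to\{0,1\}$.*
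- *A two-layer transformer with two heads per layer, dimension $4n$ and $3T+N+2$ neurons in total solves the task with error $\epsilon$.*

Several such tasks can be combined under task routing. Give each its own start token in place of $\#$, let one head copy that token into additional coordinates, and let the router read them.

### 4.2 Main results: expert size is multiplicative

The next theorem shows that the one-layer construction is nearly optimal. It concerns only the queries of one task, so it applies whatever other tasks the model serves.

**Theorem 4.2 (Lower bound).** *For every $H\ge1$ there are $C=O(H^2)$ and $n_0$ such that, for $n\ge n_0$, a random task has the following property with probability at least $1-2/N$. Let $\mathcal M$ be any one-layer MoE transformer, of any dimension and with any real weights, such that*

- *$\mathcal M$ has at most $H$ heads;*
- *$\mathcal M$ has accuracy at least $\frac12+\frac2\ell$;*
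- *$\mathcal M$ routes the queries of the task to at most $N/\ell^C$ experts.*

*Then the total size of those experts is at least*
$$\frac{N}{\ell^{C}}\left(1+\min\left\{\frac Tn,\ \sqrt n\right\}\right).$$

For large $n$, the third condition holds in particular for task routing and for dense layers. The one-layer size in Theorem 4.1 is at most $16\ell N(1+T/n)$, because $N\ge n$. The two theorems therefore give the following.

**Corollary 4.3 (Product law).** *Fix $H\ge2$ and $0<\epsilon\le1/2$. Let $n$ be large and $T\le n^{3/2}$. Let $m^*$ be the least size of a single expert with which a one-layer, $H$-head transformer solves a random task with error $\epsilon$. With probability at least $1-3/N$,*
$$\frac{1}{(\log_2N)^{C}}\ \le\ \frac{m^*}{N(1+T/n)}\ \le\ 16\log_2N .$$

In the following consequences, $n$ is a large power of $4$ and $T=n^{3/2}$.

**Failure of the additive bound.** Take $N=n^{5/2}$. Then $c(\underline k)=\Theta(n^{5/2})$ and the task is described by $O(c(\underline k))$ bits, but
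$$m^*=n^{3+o(1)}=c(\underline k)^{6/5+o(1)}.$$
Hence Theorems 4.1 and 4.2 of Nandakumar et al. (2026) do not hold for general dictionaries $\Delta\subseteq\Sigma^*\times\Sigma^*$. A further hypothesis, such as the separate vocabularies in their proof, is necessary. Moreover, a model whose experts have size $O(c(\underline k))$ must split this one task among at least $n^{1/2-o(1)}$ of them.

**No polynomial template term repairs it.** Take $N=n^b$ for a large integer $b$. Then $m^*\ge Nn^{1/2-o(1)}$, which rules out every bound of the form $\mathrm{poly}(L,T)+N\,\mathrm{polylog}\,N$.

**A depth separation.** Take $N=T$. Two layers need $O(N)$ neurons, whereas a one-layer model needs an expert of size $N^{4/3-o(1)}$.

## 5 Proofs of key results

### 5.1 Proof of Theorem 4.1

Put $g=\lfloor n/(4\ell)\rfloor$, so that $g\ge n/(5\ell)$ by (1). Split the templates, in the order drawn, into $\lceil T/g\rceil$ groups of size at most $g$.

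**Lemma 5.1.** *With probability at least $1-1/N$, both of the following hold.*

1. *Any two templates differ at a position outside both slots. In particular, the queries are distinct.*
2. *For every group $G$, subject $s$ and set $X\subseteq\{\tau[s]:\tau\in G\}$, some linear function $\phi_X$ on $\mathbb R^n$ vanishes on $X$ and has $|\phi_X|\ge1$ on all other queries.*

We assume this event for the rest of the proof.

**Construction of the attention heads.** Number positions from $0$, so that $\#$ is at position $0$ and $?$ is at position $n+1$. For a prefix ending at position $i$, define
$$\pi_j=\mathbf 1[j=i]\quad(0\le j\le n+1),\qquad y_{j,c}=\mathbf 1[j\le i\text{ and }w_j=c]\quad(j\in[n],\ c\in\{0,1\}).$$
Embed tokens and positions as one-hot vectors in separate coordinates. Reserve $2n$ further coordinates for $y$, four for the logits and one for scratch work, all initially zero. This fits in dimension $4n$, and the residual connection supplies $\pi$.

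Let $\theta>0$. Head $c\in\{0,1\}$ uses a constant query vector, which is available because the token coordinates sum to $1$. It gives score $0$ to $\#$, score $\ln\theta$ to the token $c$, and score $2\ln\theta$ to the other tokens. Its value at position $j\in[n]$ is $1/\theta$ times the unit vector reserved for $y_{j,c}$. Its value at the other positions is zero.

As $\theta\to0$, both denominators in (2) tend to $1$, and the reserved coordinates tend to $y$. We describe the experts on the limiting features and choose $\theta$ at the end.

**Neurons for the template tokens.** The linear function
$$\mu_\tau=\sum_{j\in[n]\setminus S(\tau)}y_{j,1-\tau_j}$$
counts the disagreements between the prefix and $\tau$. Set $\tau_j=0$ for $j\in S(\tau)$. For each $\tau$ and each $c\in\{0,1\}$, add the neuron
$$\sigma\Big(\sum_{0\le j<n:\ \tau_{j+1}=c}\pi_j-\mu_\tau\Big)$$
to the logit of $c$. It equals $1$ if $i<n$, the prefix agrees with $\tau$, and $\tau_{i+1}=c$. Otherwise it equals $0$.

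When this neuron fires, $c$ is a valid next token, since every string in $\{0,1\}^\ell$ is a subject. At least one such neuron fires on every prefix with $i<n$. We also add $\sigma(\pi_n)$ to the logit of $?$ and $\sigma(\pi_{n+1})$ to the logit of $0$. So far we have used $2T+2$ neurons.

It remains to compute a function $F$ that equals the object when $i=n+1$ and vanishes when $i\le n$. We then add $F$ to the logit of $1$ and subtract it from the logit of $0$.

**Construction of $F$ with one layer.** We isolate sets of queries by thin slabs, following Baum (1988). The function $\Lambda(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ equals $1$ at $0$ and vanishes for $|t|\ge1$. For each group $G$ and subject $s$, put $X=\{\tau[s]:\tau\in G,\ f_\tau(s)=1\}$ and form
$$\Lambda\big(\phi_X(y_{1,1},\dots,y_{n,1})+B_X(1-\pi_{n+1})\big),\qquad B_X=1+\max_{x\in\{0,1\}^n}|\phi_X(x)|.$$
This equals $1$ on the queries in $X$, and $0$ on all other queries and all shorter prefixes. The sum over $G$ and $s$ is the required $F$. It uses $3N\lceil T/g\rceil\le 3N\lceil5\ell T/n\rceil$ neurons.

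**Construction of $F$ with two layers.** For each template $\tau$, with slot $\{a+1,\dots,a+\ell\}$, the first layer adds
$$\sigma\Big(1+\sum_{j=1}^{\ell}2^{j-1}y_{a+j,1}-N\mu_\tau-N(1-\pi_{n+1})\Big)$$
to the scratch coordinate $u$. This neuron vanishes unless $i=n+1$ and $\mu_\tau=0$. By Lemma 5.1(1), we have $u=1+\sum_j2^{j-1}s_j\in[N]$ on the query $\tau[s]$, and $u=0$ on shorter prefixes.

The second layer has zero attention values and computes $F=\sum_{v=0}^{N-1}\lambda_v\sigma(u-v)$. This vanishes at $u=0$. Prescribing its values at $u=1,\dots,N$ gives a triangular system for the $\lambda_v$ with unit diagonal, which has a solution. The total number of neurons is $3T+N+2$.

**Output logits and probability bound.** On the limiting features, every invalid token has logit $0$ and some valid token has logit at least $1$. There are finitely many prefixes, and the logits are continuous in the features. For small enough $\theta$, every logit is therefore within $1/3$ of its limit. Scaling $W_U$ by a large constant then makes the error smaller than $\epsilon$. $\square$

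### 5.2 Proof of Theorem 4.2

We show that many templates each need about $N$ neurons that are nonlinear on their queries, and that no neuron is nonlinear on many templates. By adding heads with zero values, we may assume there are exactly $H$ heads.

**Removing the dimension.** A *polynomial mixture* is a Boolean function of the form
$$x\longmapsto\mathbf 1\Big[b_{e(x)}(x)+\sum_{j\in I_{e(x)}}c_j\,\sigma(p_j(x))>0\Big],\qquad e(x)=\arg\max_e r_e(x). \tag{3}$$
Here $r_e,b_e,p_j$ are polynomials of degree at most $H$, the $c_j$ are real numbers, and ties are broken by least index. The sets $I_e$ are disjoint and list the neurons of each expert.

Let $\mathcal P$ be the family of polynomials
$$\sum_{h=1}^HU_h\prod_{h'\ne h}D_{h'},\qquad U_1,\dots,U_H,D_1,\dots,D_H\text{ affine functions on }\mathbb R^n.$$
Its members have degree at most $H$, but are described by only $2H(n+1)$ real parameters.

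**Lemma 5.2.** *The answer function of a one-layer, $H$-head MoE transformer is a polynomial mixture with the same experts, routing and neurons, in which every $p_j$ belongs to $\mathcal P$.*

**The cost of one template.** Put
$$m=\left\lfloor\frac{N}{10\,\ell^3(\ell+1)^H}\right\rfloor .$$
For large $n$ we have $m\ge N/\ell^{2H+5}\ge1$.

**Lemma 5.3.** *With probability at least $1-e^{-N/\ell^2}$, no polynomial mixture on $\{0,1\}^\ell$ with at most $m$ experts and at most $m$ neurons in total agrees with $f$ on a fraction $\frac12+\frac1\ell$ or more of the subjects.*

**The reach of one neuron.** Call a polynomial $p$ *live* on a template $\tau$ if the function $s\mapsto\mathbf 1[p(\tau[s])>0]$ is not constant. A neuron is live if its polynomial is live.

**Lemma 5.4.** *There is an absolute constant $C_1$ such that, with probability at least $1-1/N$, every $p\in\mathcal P$ is live on at most*
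$$R=\ell^{C_1H^2}\left(\frac T{\sqrt n}+n\right)$$
*of the $T$ templates.*

This statement holds for all of $\mathcal P$ at once, so it covers neurons chosen after seeing the task.

**Double counting.** For large $n$, the events of Lemmas 5.3 and 5.4 hold together with probability at least $1-2/N$. Assume that they do, and set $C=C_1H^2+2H+7$.

Write $\mathcal M$ in the form (3), and delete the experts that receive no query. This changes no answer to a query. At most $N/\ell^C\le m$ experts remain. Let $M$ be their total size.

Call a template *good* if $\mathcal M$ answers at least a fraction $\frac12+\frac1\ell$ of its queries correctly. If a fraction $\beta$ of the templates are good, the accuracy is at most $\beta+\frac12+\frac1\ell$. Hence at least $T/\ell$ templates are good.

Fix a good template $\tau$ and substitute $x=\tau[s]$ in (3). If neuron $j\in I_e$ is not live on $\tau$, then $\sigma(p_j(\tau[s]))$ equals $0$ for all $s$ or equals $p_j(\tau[s])$ for all $s$. In either case its contribution can be absorbed into $b_e$. What remains is a polynomial mixture on $\{0,1\}^\ell$ whose neurons are exactly the live ones. By Lemma 5.3, there are more than $m$ of them.

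In particular $M>m$. Counting the pairs consisting of a neuron and a template on which it is live also gives $MR\ge mT/\ell$. Finally,
$$\frac TR\ge\frac12\,\ell^{-C_1H^2}\min\left\{\sqrt n,\frac Tn\right\}.$$
Averaging the two bounds on $M$ yields
$$M\ge\frac{m}{4\,\ell^{C_1H^2+1}}\left(1+\min\left\{\frac Tn,\sqrt n\right\}\right)\ge\frac N{\ell^C}\left(1+\min\left\{\frac Tn,\sqrt n\right\}\right).\qquad\square$$

## 6 Conclusion

When subjects and templates share their tokens, the size of a one-layer expert is governed by the product of the number of templates and the number of facts. For random tasks with $n\le T\le n^{3/2}$, the best possible expert is, up to polylogarithmic factors, one that memorizes every sentence separately. The cost comes from having to locate the subject and look it up in the same layer. It disappears when the two steps are placed in consecutive layers.

## 7 Limitations

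### 7.1 Tasks with more templates

For $T>n^{3/2}$ our lower bound stays at about $N\sqrt n$, while the upper bound keeps growing. Lemma 5.4 cannot close this gap, because a neuron that thresholds the sum of the bits at $n/2$ is live on a random template with probability $\Omega(1/\sqrt n)$. We do not know the optimal size in this range, or whether other tasks raise the exponent $6/5$.

### 7.2 More heads and shorter subjects

The loss $(\log N)^{O(H^2)}$ makes the lower bound vacuous for polynomially many heads. Our subjects have logarithmic length, and the results do not cover single-token subjects or separate vocabularies. As in Nandakumar et al. (2026), the models have ReLU experts, top-1 routing and no normalization layers. The constructions use large weights, and we make no claim that training finds them.

## A Appendix: Proofs

### A.1 Cited results

Besides Markov's and Hoeffding's inequalities, we use two published results.

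**Lemma A.1 (Sign patterns; Warren, 1968; Goldberg and Jerrum, 1995).** *A list of $k\ge1$ real polynomials of degree at most $D\ge1$ in $r$ variables realizes at most $(8eDk)^r$ sign vectors in $\{-,0,+\}^k$.*

The published bound is $(8eDk/r)^r$ for $k\ge r$. For $k<r$, the trivial bound $3^k$ suffices.

**Lemma A.2 (Block Restriction Lemma; Kabanets et al., 2017).** *There is an absolute constant $c_0$ with the following property. Let $\psi$ be the sign of a polynomial of degree at most $H$ on a Boolean cube. Partition the variables into $P\ge16$ blocks, and let $0<\delta\le1/16$. Choose one block uniformly at random, and fix all other variables to independent uniform bits. Except with probability at most*
$$(P^{-1/2}+\delta)\,\big(\log_2P\cdot\log_2(1/\delta)\big)^{c_0H^2},$$
*the restriction of $\psi$ equals a constant on all but at most a fraction $\delta$ of its inputs.*

This lemma applies to $\mathbf 1[p>0]$. Indeed, subtracting a small positive constant from $p$ removes its zeros on the cube without changing where it is positive.

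### A.2 Proof of Lemma 5.1

Condition on the slots. For a group $G$ and any template $\tau'$, let $J$ be the set of positions outside all slots of $G\cup\{\tau'\}$. By (1), we have $|J|\ge n-(g+1)\ell\ge n/2$ and $g+1\le n/4$.

The restrictions to $J$ of the templates in $G\cup\{\tau'\}$ are independent uniform vectors in $\{0,1\}^J$. A real subspace of dimension $i$ contains at most $2^i$ points of this cube, since it projects injectively onto some $i$ coordinates. The restrictions are therefore linearly dependent with probability at most
$$\sum_{i=0}^{g}2^{i-|J|}\le2^{-n/4}\le N^{-5}.$$
There are at most $T^2\le N^4$ pairs $(G,\tau')$. So with probability at least $1-1/N$, all of these families are linearly independent. Assume that they are.

For part 1, take $G$ to be the group of one template and $\tau'$ to be the other template. Their restrictions to $J$ are linearly independent, and hence different.

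For part 2, write $X=\{\tau[s]:\tau\in G_1\}$ with $G_1\subseteq G$. Suppose that a query satisfies
$$\tau'[s']=\sum_{\tau\in G_1}\lambda_\tau\,\tau[s].$$
Restrict this identity to $J$. Linear independence forces $\tau'\in G_1$, $\lambda_{\tau'}=1$, and $\lambda_\tau=0$ for $\tau\neq\tau'$. Thus $\tau'[s']\in X$, so the span of $X$ contains no other query.

Consider the vector space of linear functions that vanish on $X$. For each query outside $X$, the functions that also vanish on that query form a proper subspace. Finitely many proper subspaces do not cover a real vector space. Choose a function outside all of them and rescale it to obtain $\phi_X$. $\square$

### A.3 Proof of Lemma 5.2

On inputs $\#x?$, the last token and its position are fixed. For $j\in[n]$, the $j$-th summand of each numerator and denominator in (2) therefore depends only on the bit $x_j$, and the other summands are constant. Every function of one bit is affine. So each denominator is an affine function $D_h(x)$ that is positive on the cube, and each numerator is an affine vector-valued function.

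It follows that for every affine $\phi:\mathbb R^d\to\mathbb R$ there are affine functions $U_h$ with
$$\phi(z(x))=\sum_{h=1}^H\frac{U_h(x)}{D_h(x)}.$$
Here the constant term has been absorbed by adding a multiple of $D_1$ to $U_1$. With $D=\prod_hD_h$, the function $D(x)\phi(z(x))$ agrees on the cube with a member of $\mathcal P$.

The router scores are affine in $z$, and multiplying them all by $D(x)>0$ preserves the chosen expert. If expert $e$ is chosen, the difference between the logits of $1$ and $0$ has the form
$$\psi_e(z)+\sum_{j\in I_e}c_j\,\sigma(\phi_j(z))$$
with $\psi_e$ and $\phi_j$ affine. Multiplying by $D(x)$ preserves the sign, and $D\,\sigma(t)=\sigma(Dt)$. This gives (3). $\square$

### A.4 Proof of Lemma 5.3

A polynomial of degree at most $H$ in $\ell$ variables has at most $q=(\ell+1)^H$ coefficients. By adding unused experts and zero neurons, we may assume there are exactly $m$ of each. We count the resulting Boolean functions using Lemma A.1 with $D=1$, together with $8e<2^5$ and $m\le N$.

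1. The routing is determined by the signs of $r_e(s)-r_{e'}(s)$. These are at most $N^3$ linear forms in at most $mq$ coefficients, giving at most $2^{mq(3\ell+5)}$ routings.
2. There are at most $m^m\le2^{m\ell}$ ways to assign the neurons to experts.
3. The set $A_j=\{s:p_j(s)>0\}$ is determined by the signs of $N$ linear forms in at most $q$ coefficients. There are at most $2^{mq(\ell+5)}$ choices for all these sets together.
4. Given the preceding data, the output at $s$ is determined by the sign of
$$b_{e(s)}(s)+\sum_{j\in I_{e(s)}:\ s\in A_j}c_jp_j(s).$$
These are $N$ linear forms in the at most $2mq$ coefficients of the polynomials $b_e$ and $c_jp_j$. They give at most $2^{2mq(\ell+5)}$ functions.

The number of functions is thus at most
$$2^{mq(7\ell+20)}\le2^{10mq\ell}\le2^{N/\ell^2}.$$
By Hoeffding's inequality, a fixed function agrees with $f$ on a fraction at least $\frac12+\frac1\ell$ of the subjects with probability at most $e^{-2N/\ell^2}$. A union bound completes the proof. $\square$

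### A.5 Proof of Lemma 5.4

**One polynomial and one template.** Fix $p$ of degree at most $H$ and draw one random template. Condition on the residue $r$ of its offset $a$ modulo $\ell$. The slot is then uniform among $P=\lfloor(n-r)/\ell\rfloor$ disjoint blocks of length $\ell$, where
$$P\ge n/\ell-2\ge\max\{16,\ n/(2\ell)\}.$$
Condition also on the bits outside the union of these blocks. The remaining randomness is exactly the block restriction of Lemma A.2.

Take $\delta=1/(2N)$. A function on $N$ points that is constant outside a fraction $\delta$ of them is constant. We also have $\delta\le n^{-1/2}$, $\log_2P\le\ell$ and $\log_2(1/\delta)=\ell+1$. Averaging over the conditioning gives
$$\Pr_\tau[p\text{ is live on }\tau]\le\frac{(\sqrt{2\ell}+1)\,(\ell(\ell+1))^{c_0H^2}}{\sqrt n}\le\gamma:=\frac{\ell^{(3c_0+1)H^2}}{\sqrt n}. \tag{4}$$

**Counting liveness patterns.** Fix any $2T$ templates. The subset on which $p\in\mathcal P$ is live is determined by the signs of $p$ at their $2TN$ queries. Each of these values is a polynomial of degree at most $H$ in the $2H(n+1)$ parameters of $p$. By Lemma A.1, the number of subsets that occur is at most
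$$\Pi=(16eHTN)^{2H(n+1)}.$$

**All polynomials at once.** We use the symmetrization argument of Vapnik and Chervonenkis (1971). Put
$$R_0=8\gamma T+8\ln(2N\Pi).$$
Since $T\le N^2$, we have $\ln(2N\Pi)=O(H^2n\ell)$. Hence $R_0\le R$ for a suitable absolute constant $C_1$.

Draw a second, independent list of $T$ templates. Let $Y_p$ and $Y'_p$ be the numbers of templates on which $p$ is live in the first and second lists. Define the events
$$\mathcal B=\{\exists p\in\mathcal P:\ Y_p\ge R_0\},\qquad \mathcal B'=\{\exists p\in\mathcal P:\ Y_p\ge R_0\text{ and }Y'_p\le R_0/4\}.$$
Given a first list in $\mathcal B$, fix a witness $p$. By (4), $\mathbb E\,Y'_p\le\gamma T\le R_0/8$. Markov's inequality shows that $Y'_p\le R_0/4$ with probability at least $1/2$. Therefore $\Pr(\mathcal B)\le2\Pr(\mathcal B')$.

Now swap the $t$-th templates of the two lists with probability $1/2$, independently for each $t$. This preserves the joint distribution. Condition on the $2T$ templates before the swaps, and fix one of the at most $\Pi$ liveness patterns. Let $u=Y_p+Y'_p$ be its number of live templates, which the swaps do not change.

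The pattern can witness $\mathcal B'$ only if $u\ge R_0$ and
$$Y_p-Y'_p=u-2Y'_p\ge u/2.$$
Under the swaps, $Y_p-Y'_p$ is a sum of at most $u$ independent uniform signs. By Hoeffding's inequality, the displayed event has probability at most $e^{-u/8}\le e^{-R_0/8}$. A union bound over the patterns gives
$$\Pr(\mathcal B)\le2\Pi e^{-R_0/8}\le\frac1N.\qquad\square$$
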